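# ON THE BEST RATES OF CONVERGENCE OF MEDIAN-TYPE SMOOTHERS FOR IMAGES WITH HETEROSCEDASTIC NOISE

Claude

*Autonomous unpublished manuscript*

An image with two bounded derivatives is observed at $N$ points of a $d$-dimensional grid. The errors are independent with median zero and satisfy mild regularity and tail conditions. Their density at zero is bounded above and below, and varies over the image with Hölder exponent $\alpha\in[0,1]$. We find the minimax rate of the mean square error, away from the boundary, over all stack filters, a class containing every finite composition of medians with fixed weights. The rate is $N^{-4/\{d+3+2/(1+\alpha)\}}$ for $d\le(5+3\alpha)/(1-\alpha)$. In higher dimensions it is $N^{-4(d+\alpha)/\{d(d+5)\}}$ at the grid points and $N^{-2(1+\alpha)/d}$ over the continuum. The lower bounds hold for Gaussian errors, for which a local mean attains $N^{-4/(d+4)}$. Stack filters therefore match the worst-case rate of the mean if and only if $\alpha=1$. The optimal rates are attained by a max–min of weighted medians over thin slabs.

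*Key words and phrases.* Median smoother, stack filter, minimax lower bound, heteroscedasticity, critical dimension.

## 1. Introduction.

For observations

$$Y_j=T(x_j)+\varepsilon_j \tag{1.1}$$

taken at the $N$ points of a regular $d$-dimensional grid, Koch (1996) studied the estimation of a twice differentiable image $T$ by the median over a moving cube. With the best window size, Koch's bound on the mean square error is $O(N^{-4/(d+4)})$ for $d\le4$ and $O(N^{-2/d})$ for $d\ge4$. The second rate is caused by the grid spacing. The mean over the cube satisfies the same bounds, and in this sense the median does as well as the mean.

Koch allows the error density $f(\cdot\,;x)$ to depend on the location $x$, but requires it to be twice differentiable in $x$. Its gradient enters the constant in the bound for the median, and is absent from the bound for the mean. This raises two questions. Can a better median-type smoother dispense with the smoothness of the noise? And is a change of rate at a critical dimension a defect of the cube, or a feature of median smoothing itself?

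We answer both questions for the stack filters of Wendt, Coyle and Gallagher (1986). These include weighted, iterated, recursive and multistage medians, and the flat filters of mathematical morphology. Suppose that $f(0;x)$ is Hölder continuous in $x$ with exponent $\alpha$. If $\alpha=1$, Koch's rates are exact for the cube, but the change at $d=4$ disappears when the weights are chosen differently. If $\alpha<1$, every stack filter is slower than the mean, in the worst case, by a power of $N$. Moreover, a critical dimension reappears at $(5+3\alpha)/(1-\alpha)$, and no stack filter avoids it. We construct a filter which attains the lower bounds without logarithmic loss. For $\alpha<1$ and $d\ge2$ it is faster than every single weighted median.

In image analysis, the closest work is that of Arias-Castro and Donoho (2009). They show that, for images with edges and identically distributed errors, one median has the same rate as a linear filter while two medians in succession do better. Their results concern particular filters. We know of no earlier minimax rate for the whole class of stack filters under heteroscedastic noise.

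Our lower bounds start from the threshold decomposition of Fitch, Coyle and Gallagher (1984), which turns smoothing into a problem about binary images. Two special cases of our exponent are familiar from such problems. For $d=1$ it has the form found in binary response models by Kim and Pollard (1990) and Horowitz (1993). For $\alpha=0$ it is the exponent for twice differentiable level sets under random sampling [Tsybakov (1997), Mammen and Tsybakov (1999)]. Max–min formulas in local order statistics occur in isotonic regression [Robertson and Waltman (1968)] and in total variation denoising [Ghoshal and Chatterjee (2026)], and building an estimator from pairwise tests is an idea of Le Cam and Birgé [see Birgé (1983)]. The windows used here are new to our knowledge.

Section 2 introduces the models and the filters. Section 3 treats single medians (Proposition 1), gives lower and upper bounds for stack filters (Propositions 2 and 3) and combines them in Theorem 4. Examples and comments follow in Section 4, and all proofs are in Section 5.

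## 2. Image models and stack filters.

*The observed data.* Let $J^d=[-1,1]^d$. The grid points are $x_j=j/n$, where $j\in\mathscr G_n=\{-n,\dots,n\}^d$, so that $N=(2n+1)^d$. To exclude edge effects we estimate $T$ on $I=[-\frac12,\frac12]^d$. We write $\|\cdot\|$ for the maximum norm and $e_1,\dots,e_d$ for the coordinate vectors. When $x\in I$ is fixed, $z_j=x_j-x$ is called the *offset* of $x_j$.

Fix $0\le\alpha\le1$ and $L\ge7$, and put $\gamma=1+\alpha$. All constants, including those in $O(\cdot)$ and $\asymp$, depend only on $d$, $\alpha$ and $L$. Statements are made for all sufficiently large $n$.

*The image and the noise.* Let $\mathscr P_\alpha$ be the class of models (1.1) which satisfy the following assumptions.

B1. The image $T$ is twice continuously differentiable on $J^d$, and its first and second partial derivatives are bounded by $L$.

B2. The errors are independent, and $\mathbb P(|\varepsilon_j|>s)\le L/s$ for $s>0$. There are numbers $a_j\in[1/L,L]$ such that
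$$|\mathbb P(\varepsilon_j>-s)-\tfrac12-a_js|\le Ls^2\qquad\text{for all } s\in\mathbb R .$$

B3. For $j\ne l$, $\ |a_j-a_l|\le L\|x_j-x_l\|^\alpha$.

Thus $a_j$ is the density of $\varepsilon_j$ at zero. For $\alpha=0$, B3 is no restriction. Koch's assumptions A1–A4, with bounds uniform in $x$, imply B1–B3 with $\alpha=1$ and a suitable $L$.

Let $\mathscr N_\alpha\subset\mathscr P_\alpha$ consist of the models satisfying B1 whose errors are independent $N(0,\sigma_j^2)$ variables with

$$\tfrac12\le\sigma_j\le2,\qquad|\sigma_j^{-1}-\sigma_l^{-1}|\le\|x_j-x_l\|^\alpha. \tag{2.1}$$

For an estimator $S$, put $\operatorname{MSE}\{S(x)\}=\mathbb E\{S(x)-T(x)\}^2$.

*Stack filters.* A *stack filter* is an estimator of the form

$$S(x)=\max_{F\in\mathscr F(x)}\ \min_{j\in F}Y_j, \tag{2.2}$$

where $\mathscr F(x)$ is a nonempty family of nonempty subsets of $\mathscr G_n$. The family is nonrandom and measurable in $x$, and is otherwise arbitrary. In particular, the filter need not be local or translation invariant. Maxima, minima and compositions of stack filters are stack filters. From (2.2) we have the following property.

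(TD) For each $x$ and $t$, the event $\{S(x)>t\}$ is determined by the binary image $\{\mathbf 1(Y_j>t)\}_{j\in\mathscr G_n}$.

For nonrandom weights $W_j\ge0$ with $|W|=\sum W_j>0$, the *weighted median* $\operatorname{med}(W)$ is given by (2.2), with $F$ running through the sets of weight at least $|W|/2$. Hence

$$\operatorname{med}(W)>t\iff H(W,t)\equiv\sum_jW_j\{\mathbf 1(Y_j>t)-\tfrac12\}\ge0. \tag{2.3}$$

Koch's smoother $\widehat T_k(x)$ gives equal weights to the cube of $(2k+1)^d$ grid points centred at the grid point nearest to $x$.

*Window sizes.* For $0<w\le1$, put

$$\delta=w\max(w,n^{-1})^\alpha,\qquad h=\delta^{1/2}. \tag{2.4}$$

Here $w$ will be the thickness of a window, $h$ its width and $\delta$ the accuracy achieved. Let $w_n$ be the unique solution of

$$n^dh^{d-1}w\,\delta^2=1, \tag{2.5}$$

and let $\delta_n$ be the corresponding $\delta$. Put $d_\alpha=(5+3\alpha)/(1-\alpha)$, with $d_1=\infty$. Substituting $w=1/n$ in (2.5) shows that $w_n\ge1/n$ if and only if $d\le d_\alpha$. Solving (2.5) in the two cases gives

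$$\delta_n^2=\begin{cases}n^{-4d/(d+3+2/\gamma)},&d\le d_\alpha,\\ n^{-4(d+\alpha)/(d+5)},&d\ge d_\alpha.\end{cases} \tag{2.6}$$

We always have $w\le h$. If $w\ge w_n$, then $(nh)^d\ge1$, and so $h\ge1/n$.

*A max–min of medians.* Fix $w\ge w_n$ and $x\in I$, and let $z_*$ be the offset of a grid point nearest to $x$. For $u\in J^d$ define the slab

$$Q_u=\{z\in n^{-1}\mathbb Z^d:\ \|z\|\le h,\ |\langle u,z\rangle|\le w\}.$$

Put $A=2d+3$ and $\kappa=\lceil2Anw\rceil/n$.

Let $u$ and $v$ be grid points, to be thought of as candidate gradients. Label them so that $|Q_u|\ge|Q_v|$. Here and below, ties are broken by a fixed rule. Weights $W^{u,v}=W^{v,u}$ are constructed in three steps.

1. If $\|u\|=1$, choose $i$ with $|u^{(i)}|=1$ and put $e=u^{(i)}e_i$. If $\|u\|<1$, put $e=0$. Define the linear form
$$\ell(z)=\langle v,z\rangle-\langle v,e\rangle\langle u,z\rangle,$$
and let $p$ maximize $\ell$ on $Q_u$.

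2. Give weight 1 to each offset in $D=z_*+(d+2)p+Q_u$.

3. If $\|u\|=1$, then for each $z\in D$, with $y=\langle u,z\rangle$, add the *counterweight* $\beta(z)=|y|/(\kappa-|y|)$ at the offset $z'=z-\kappa\operatorname{sgn}(y)e$.

Lemma 9 shows that these weights are well defined in the cases we use. Our estimator is the stack filter

$$\widetilde T_w(x)=\max_u\ \min_v\ \operatorname{med}(W^{u,v}), \tag{2.7}$$

where $u$ and $v$ run through the grid points.

## 3. Results.

Throughout this section, $\mathscr C$ stands for either $\mathscr P_\alpha$ or $\mathscr N_\alpha$. We first determine what a single median can do.

PROPOSITION 1. (i) *Uniformly in $x\in I$,*
$$\inf_W\ \sup_{\mathscr C}\ \mathbb E\{\operatorname{med}(W)-T(x)\}^2\asymp N^{-2\gamma/(2\gamma+d)}.$$

(ii) *For the median over a cube,*
$$\min_k\ \sup_{\mathscr C}\ \sup_{x\in I}\operatorname{MSE}\{\widehat T_k(x)\}\asymp N^{-2\gamma/(2\gamma+d)}+N^{-2/d}.$$

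For $\alpha=1$, the models used in the lower bounds satisfy Koch's assumptions. Both of Koch's rates are therefore exact for the cube, while other weights give $N^{-4/(d+4)}$ in every dimension.

The next bound applies to all stack filters. Let $I_n$ be the set of $x\in I$ for which $nx^{(1)}$ is at distance at least $1/4$ from the integers. It has Lebesgue measure $1/2$.

PROPOSITION 2. *Let $S$ be a stack filter, or any estimator with property* (TD). *For every probability measure $\mu$ on $I$,*
$$\sup_{\mathscr N_\alpha}\int\operatorname{MSE}\{S(x)\}\,\mu(dx)\ \ge\ c\{\delta_n^2+n^{-2\gamma}\mu(I_n)\},$$
*where $c>0$ does not depend on $S$, $\mu$ or $n$.*

Both terms are attained by the filter (2.7).

PROPOSITION 3. *Uniformly over $\mathscr P_\alpha$, the following bounds hold.*

(i) *If $w=w_n$, then $\operatorname{MSE}\{\widetilde T_w(x)\}\le C\delta_n^2$ at every grid point $x\in I$.*

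(ii) *If $w=\max(w_n,1/n)$, then $\operatorname{MSE}\{\widetilde T_w(x)\}\le C(\delta_n^2+n^{-2\gamma})$ at every $x\in I$.*

Define the minimax risks of stack filtering, at the grid points and over the continuum, by
$$R_n^{\rm grid}=\inf_S\sup_{\mathscr C}\ \operatorname*{ave}_{x_j\in I}\operatorname{MSE}\{S(x_j)\},\qquad R_n=\inf_S\sup_{\mathscr C}\int_I\operatorname{MSE}\{S(x)\}\,dx .$$
The infima are over all stack filters. Propositions 2 and 3 yield our main result.

THEOREM 4. *Let $d\ge1$, $0\le\alpha\le1$ and $\gamma=1+\alpha$, and let $\mathscr C$ be $\mathscr P_\alpha$ or $\mathscr N_\alpha$.*

(i) *If $d\le d_\alpha$, then*
$$R_n^{\rm grid}\asymp R_n\asymp N^{-4/(d+3+2/\gamma)}.$$

(ii) *If $d\ge d_\alpha$, then*
$$R_n^{\rm grid}\asymp N^{-4(d+\alpha)/\{d(d+5)\}},\qquad R_n\asymp N^{-2\gamma/d}.$$

*The same rates hold if the average and the integral are replaced by suprema.*

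We now make the comparison with the mean.

COROLLARY 5. *For every $\alpha$ and $d$, a weighted local mean has mean square error $O(N^{-4/(d+4)})$, uniformly over $\mathscr N_\alpha$ and $I$. If $\alpha=1$, then $R_n^{\rm grid}$ and $R_n$ are of this order. If $\alpha<1$, both exceed it by a positive power of $N$.*

The rate of the mean is the usual optimal one [Stone (1980)]. Our last result shows that the pointwise bound $\delta_n^2$ cannot be improved by assuming a smoother image.

PROPOSITION 6. *For every stack filter $S$ and every $x\in I$, there is a model in $\mathscr N_\alpha$ in which $T$ is a quadratic polynomial and $\operatorname{MSE}\{S(x)\}\ge c\delta_n^2$. If $\alpha=1$, the errors may be taken to be standard normal.*

## 4. Examples and discussion of the rates.

EXAMPLE 1 (Planar images with unequal variances). Let $d=2$, and let the errors be Gaussian with standard deviations known only to lie in $[\frac12,2]$. The worst-case mean square error is of order $N^{-1/2}$ for the best weighted median and $N^{-4/7}$ for the best stack filter. For the local mean it is $O(N^{-2/3})$. Combining medians thus recovers part of the loss, and no combination recovers all of it.

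EXAMPLE 2 (Cauchy errors). Let the errors be Cauchy, with scales $\sigma_j$ satisfying (2.1). Then B2 and B3 hold, so Proposition 3 applies, although a local mean has infinite risk.

*The source of the loss.* For Gaussian errors, the binary image at level $t$ depends on the model only through $(T-t)/\sigma$. At distance $r$ from the level set, a shift of $T$ by $\delta$ can be hidden by a relative change $\delta/r$ in $\sigma$. Assumption B3 permits this when $r\ge w$. Along the level set, B1 allows the shift to be confined to a region of width $h$. Only a slab containing about $n^dh^{d-1}w$ observations remains informative, which leads to (2.5). The mean is unaffected because its bias does not involve $\sigma$.

*The critical dimension.* At $d=d_\alpha$ the informative slab is one pixel thick. In higher dimensions it can lie between two layers of the grid, and this produces the term $n^{-2\gamma}$. For $\alpha=0$ and $d\ge5$, Koch's rate $N^{-2/d}$ is accordingly the exact minimax rate over the continuum for the whole class of stack filters. For $0<\alpha<1$ the exponent changes form at $d_\alpha$ even at the grid points, so the change is not merely an interpolation error.

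*The gain from several medians.* We have
$$\frac4{d+3+2/\gamma}>\frac{2\gamma}{2\gamma+d}\iff(d-1)(1-\alpha)>0,$$
and $N^{-2\gamma/d}$ is always of smaller order than $N^{-2\gamma/(2\gamma+d)}$. A single weighted median is therefore rate optimal among stack filters, for the maximal pointwise risk, exactly when $d=1$ or $\alpha=1$.

*Scope.* The filter (2.7) depends on $\alpha$, and we have not tried to optimize its constants or its computational cost. The lower bounds do not cover procedures which average grey levels or estimate the noise scale from the data, since these need not satisfy (TD).

## 5. Proofs.

The letters $c$ and $C$ denote positive constants which may change from line to line, and $\Phi$ is the standard normal distribution function. By B1 and B2, for $x\in I$, $g=\nabla T(x)$ and $|s|\le1$,

$$\mathbb P\{Y_j>T(x)-s\}-\tfrac12=a_j(s+\langle g,z_j\rangle)+O(s^2+\|z_j\|^2). \tag{5.1}$$

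The first lemma converts tail bounds into bounds on the mean square error. It applies to weighted medians with every $W_j<|W|/4$, and to their maxima and minima.

LEMMA 7. *Let the model be in $\mathscr P_\alpha$, and suppose that $S(x)$ lies between the third smallest and the third largest observation. Let $b,s_0>0$ be constants and $0<\delta\le n^{-b}$. If*
$$\mathbb P\{|S(x)-T(x)|>s\}\le Ce^{-cs/\delta}\qquad\text{for }0<s\le s_0,$$
*then $\operatorname{MSE}\{S(x)\}=O(\delta^2)$.*

PROOF. Write $\pi(s)$ for the probability. The range $s\le s_0$ contributes $O(\delta^2)$ to $\int2s\,\pi(s)\,ds$. We have $|T(x_j)-T(x)|\le2dL$, so an error larger than $s\ge4dL$ requires three of the $|\varepsilon_j|$ to exceed $s/2$. By B2, $\pi(s)\le CN^3s^{-3}$, and after enlarging $C$ this holds for all $s>0$. For $s\ge s_0$ it follows that
$$\pi(s)\le\pi(s_0)^{1/6}\pi(s)^{5/6}\le Ce^{-c/\delta}N^{5/2}s^{-5/2}.$$
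This range contributes $O(N^{5/2}e^{-c/\delta})=O(\delta^2)$. □

PROOF OF PROPOSITION 1. We normalize the weights so that $|W|=1$.

*Upper bounds.* Let $k$ be an integer of order $n^{2\gamma/(2\gamma+d)}$. Suppose that $W_j\le k^{-d}$, and that $W_j=0$ when $\|z_j\|>2k/n$. Put $\bar z=\sum W_jz_j$. By B3,
$$\sum W_ja_j\langle g,z_j\rangle=O\{\|\bar z\|+(k/n)^\gamma\}.$$
Let $\Delta=\|\bar z\|+(k/n)^\gamma+k^{-d/2}$. By (5.1), there is a constant $s_0$ such that
$$\pm\mathbb EH\{W,T(x)\mp s\}\ge s/(2L)\qquad\text{for }C\Delta\le s\le s_0 .$$
For these $s$, (2.3) and Hoeffding's inequality give
$$\mathbb P\{|\operatorname{med}(W)-T(x)|>s\}\le2\exp(-ck^ds^2)\le2e^{-cs/\Delta}.$$
For smaller $s$, a bound $Ce^{-cs/\Delta}$ is trivial. By Lemma 7, the mean square error is $O(\Delta^2)$.

For the cube, $\|\bar z\|\le1/n$. The triangular weights

$$W_j=k^{-d}\prod_{i=1}^d(1-n|z_j^{(i)}|/k)_+ \tag{5.2}$$

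are an average of multilinear interpolation weights on the $k^d$ subgrids of spacing $k/n$. They therefore have sum 1 and $\bar z=0$. This proves both upper bounds.

*Lower bounds.* For arbitrary weights, put
$$\tau^2=\sum W_j^2,\qquad b=\max_i\sum_jW_j|z_j^{(i)}|^\gamma .$$
Choose $i$ attaining the maximum and write $y_j=z_j^{(i)}$. Consider the two models in $\mathscr N_\alpha$ given by
$$T_\pm(x+z)=\pm z^{(i)},\qquad\sigma_{\pm,j}^{-1}=1\pm\tfrac14\operatorname{sgn}(y_j)|y_j|^\alpha .$$
Both have $T(x)=0$, and
$$\mathbb E_+H(W,0)+\mathbb E_-H(W,0)=\sum W_j\{\Phi(y_j+\tfrac14|y_j|^\gamma)-\Phi(y_j-\tfrac14|y_j|^\gamma)\}\ge cb .$$
In one of them, therefore, $\mathbb EH(W,s)\ge cb-Cs$ for all $s\in[0,1]$.

In this model, $X=H(W,s)-\mathbb EH(W,s)$ satisfies $\mathbb EX^2\ge c\tau^2$ and $\mathbb EX^4\le3\tau^4$. By Hölder's inequality, $\mathbb EX_+=\frac12\mathbb E|X|\ge c\tau$. The Paley–Zygmund inequality then gives $\mathbb P(X\ge c\tau)\ge c$. Taking $s$ to be a small multiple of $b+\tau$, we obtain $\mathbb P\{\operatorname{med}(W)>s\}\ge c$. The mean square error is thus at least $c(b^2+\tau^2)$.

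Put $r=(2db)^{1/\gamma}$. By Markov's inequality, at least half the weight lies on offsets with $\|z_j\|\le r$. There are at most $(2nr+1)^d$ of these, so $\tau^2\ge\frac14(2nr+1)^{-d}$. Hence
$$b^2+\tau^2\ge c\{r^{2\gamma}+(nr+1)^{-d}\}\ge cn^{-2\gamma d/(2\gamma+d)}.$$
This proves (i), and gives the first term in (ii).

Finally, $\widehat T_k$ takes the same value at $0$ and at $e_1/(4n)$. For $T(x)=x^{(1)}$, its mean square error at one of these points is at least $(8n)^{-2}$. □

The remaining proofs need some facts about the number of grid points in a slab.

LEMMA 8. *Let $0<w\le h$ and $u\in J^d$.*

(i) *Let $E$ be a subset of a translate of $n^{-1}\mathbb Z^d$. Suppose that $E$ has diameter at most $rh$ and that $\langle u,\cdot\rangle$ varies by at most $mw$ on $E$, where $r,m\ge1$. Then $|E|\le\lceil r\rceil^d\lceil m\rceil|Q_u|$.*

(ii) *We have $|Q_u|\ge cn^dh^{d-1}w$.*

(iii) *For some $u\in J^d$, $\ |Q_u|\le1+Cn^dh^{d-1}w$.*

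PROOF. Split $E$ into at most $\lceil r\rceil^d\lceil m\rceil$ pieces of diameter at most $h$, on each of which $\langle u,\cdot\rangle$ varies by at most $w$. Subtracting one of its own points maps a piece into $Q_u$. This gives (i).

For (ii), apply (i) to $E=[0,h]^d\cap n^{-1}\mathbb Z^d$, which has at least $(nh)^d$ points, with $r=1$ and $m=dh/w$.

For (iii), take $u=1$ if $d=1$. If $d\ge2$, let $u$ be uniformly distributed on $J^d$. For $z\ne0$ we have $\mathbb P(|\langle u,z\rangle|\le w)\le w/\|z\|$, and so
$$\mathbb E|Q_u|\le1+C\sum_{1\le m\le nh}m^{d-1}\frac{nw}m\le1+Cn^dh^{d-1}w.\qquad\square$$

PROOF OF PROPOSITION 2. We bound the risk by each of the two terms in turn. In both cases we use a prior on $\mathscr N_\alpha$ which does not depend on the point of estimation.

*The prior.* Let $w=w_n$, and take $u$ from Lemma 8(iii). By (2.5),

$$\delta^2|Q_u|\le C. \tag{5.3}$$

Tile $\mathbb R^d$ by cubes $B$ of side $h$, and call the concentric cube of side $h/2$ the *core* of $B$. By averaging over translations of the tiling, we may assume that the union of the cores has $\mu$-measure at least $2^{-d}$. Let $\varphi_B$ be a rescaled copy of a fixed smooth function, with values in $[0,1]$, supported inside $B$ and equal to 1 on its core.

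We shall choose a large constant $M$ and then a small constant $\eta$. The constants $C$ below do not depend on either. Put
$$\nu=\eta\delta/w=\eta\max(w,1/n)^\alpha .$$
Let $\theta_B$ be uniform on $\{0,1\}$. For $m\in\mathbb Z$, let $\xi_{B,m}$ have density $M^{-1}\cos^2\{\pi\xi/(2M)\}$ on $[-M,M]$. All these variables are independent. Let $\zeta_B$ be the piecewise linear function with $\zeta_B(m)=\xi_{B,m}$, and define

$$T(x)=\langle u,x\rangle+\eta\delta\sum_B\theta_B\varphi_B(x),\qquad\log\sigma(x)=\nu\sum_B\varphi_B(x)\,\zeta_B\!\left(\frac{\langle u,x\rangle}w\right). \tag{5.4}$$

Put $\sigma_j=\sigma(x_j)$.

Since $\delta=h^2$, B1 holds for small $\eta$. The function $\log\sigma$ is bounded by $M\nu$. As $w\le h$, it has Lipschitz constant at most $CM\nu/w$. Distinct grid points are at least $1/n$ apart, so

$$|\log\sigma_j-\log\sigma_l|\le CM\nu\min(1,\|x_j-x_l\|/w)\le CM\eta\|x_j-x_l\|^\alpha. \tag{5.5}$$

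Thus (2.1) holds when $M\eta$ is small, and the prior is supported on $\mathscr N_\alpha$.

*Reduction to one binary image.* Fix $x$ in the core of $B$, and put $t=\langle u,x\rangle+\eta\delta/2$. Then $T(x)=t-\eta\delta/2$ if $\theta_B=0$, and $T(x)=t+\eta\delta/2$ if $\theta_B=1$. Condition on the parameters of all other cubes, and drop the subscript from $\theta_B$, $\xi_B$ and $\zeta_B$. Let $P_\theta$ be the law of the binary image at level $t$ given $\theta$, with $\xi$ integrated out. We shall show that

$$d_{\rm TV}(P_0,P_1)\le\tfrac12. \tag{5.6}$$

Only the bits in $B$ depend on $(\theta,\xi)$. For $x_j\in B$, put
$$y_j=(\langle u,x_j\rangle-t)/w,\qquad b_j=\nu\varphi_B(x_j)\in[0,\nu].$$
Given $(\theta,\xi)$, the bits are independent, and

$$\mathbb P(Y_j>t)=\Phi\big[w(y_j+\theta b_j)\exp\{-b_j\zeta(y_j+t/w)\}\big]. \tag{5.7}$$

*Hiding $\theta$ in the noise level.* Put $\Psi(y)=y/(1+y^2)$ and $\psi_m=\Psi(m-t/w)$. Then $\sum\psi_m^2\le C$. Adding $\psi_m$ to each $\xi_m$ adds $\psi(y)$ to $\zeta(y+t/w)$, where $\psi$ is the linear interpolant of $\Psi$ at the nodes $m-t/w$. Since $|\psi(y)-\Psi(y)|\le C/(1+y^2)$, we have
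$$|\psi(y)|+|1-y\psi(y)|\le C/(1+|y|).$$
Expanding the exponential gives, for $0\le b\le1$,

$$|(y+b)e^{-b\psi(y)}-y|\le Cb/(1+|y|). \tag{5.8}$$

Now compare (5.7) at the parameter $(0,\xi)$ and at the parameter $(1,\xi+\psi)$. By (5.8), and because $e^{M\nu}\le2$, the arguments of $\Phi$ differ by at most $C\eta\delta/(1+|y_j|)$. The Kullback–Leibler divergence between Bernoulli laws with parameters $\Phi(a)$ and $\Phi(a')$ is at most $(a-a')^2/2$, since they are obtained by thresholding $N(a,1)$ and $N(a',1)$. By Lemma 8(i), each unit interval contains $y_j$ for at most $|Q_u|$ of the points $x_j\in B$. The divergence between the two binary images is therefore at most

$$C\eta^2\delta^2\sum_{x_j\in B}(1+|y_j|)^{-2}\le C\eta^2\delta^2|Q_u|\le C\eta^2, \tag{5.9}$$

by (5.3). Pinsker's inequality bounds their total variation distance by $C\eta$, uniformly in $\xi$.

It remains to compare the laws of $\xi$ and $\xi+\psi$. The square root of the density of $\xi_m$ has a derivative of squared $L^2$ norm $\pi^2/(4M^2)$. The squared Hellinger distance between the two product laws is thus at most $\pi^2\sum\psi_m^2/(4M^2)$, and their total variation distance is at most $C/M$. Altogether,
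$$d_{\rm TV}(P_0,P_1)\le C\eta+C/M,$$
and (5.6) follows on choosing $M$ and then $\eta$.

By (TD), the event $\{S(x)>t\}$ is a test of $P_0$ against $P_1$. By (5.6), it errs with prior probability at least $1/4$, and then $|S(x)-T(x)|\ge\eta\delta/2$. The prior mean of $\operatorname{MSE}\{S(x)\}$ is therefore at least $\eta^2\delta^2/16$ on every core. Integration against $\mu$ gives the bound $c\delta_n^2$.

*The grid term.* Use (5.4) again, now with $w=1/n$, $\delta=n^{-\gamma}$, $u=e_1$ and a single function $\varphi_B\equiv1$. The verification (5.5) is unchanged. Assume $\eta\le1/16$.

Let $x\in I_n$ and $t=x^{(1)}+\eta\delta/2$. Then $y_j=j^{(1)}-nt$, and $|m-nt|\ge1/8$ for every integer $m$. Put
$$\psi_m=\nu^{-1}\log\{1+\nu/(m-nt)\}.$$
We have $|\psi_m|\le2/|m-nt|$, and so $\sum\psi_m^2\le C$. Moreover,
$$(m-nt+\nu)e^{-\nu\psi_m}=m-nt .$$
By (5.7), the parameters $(0,\xi)$ and $(1,\xi+\psi)$ give exactly the same law to the binary image. Hence $d_{\rm TV}(P_0,P_1)\le C/M\le\frac12$. As before, the prior mean of $\operatorname{MSE}\{S(x)\}$ is at least $\eta^2n^{-2\gamma}/16$ on $I_n$. □

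For the upper bound, we first record the properties of the windows. We regard $a$ and $W$ as functions of the offset.

LEMMA 9. *Let the model be in $\mathscr P_\alpha$, and let $w$ and $x$ be as in either part of Proposition 3. Consider $W=W^{u,v}$, labelled as in its construction, and put $\rho=\ell(p)\ge0$. The weights lie in $[0,3]$, they are supported on $\|z\|\le Ch$, and $|W|\ge|Q_u|\ge|Q_v|$. On $D$,*

$$\|z\|\le Ah,\qquad|\langle u,z\rangle|\le Aw,\qquad|\langle v,z\rangle|\le A(w+\rho). \tag{5.10}$$

*Furthermore,*

$$\Big|\sum W_ja_j\langle u,z_j\rangle\Big|\le\begin{cases}C\delta|W|,&\|u\|=1,\\ Cw|W|,&\|u\|<1,\end{cases} \tag{5.11}$$

$$\sum W_ja_j\langle v,z_j\rangle\ge(\rho/L-C\delta)|W|. \tag{5.12}$$

PROOF. Either $z_*=0$, or $w\ge1/n$. In the second case each $e_i/n$ belongs to $Q_u$, and $z_*$ is a combination of these vectors with coefficients in $[-\frac12,\frac12]$. Since $Q_u$ is symmetric, $|\ell|\le\rho$ on $Q_u$. In both cases, then,
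$$\|z_*\|\le h,\qquad|\langle u,z_*\rangle|\le dw/2,\qquad|\ell(z_*)|\le d\rho/2 .$$
It follows that $\|z\|\le Ah$, $|\langle u,z\rangle|\le Aw$ and $\rho\le\ell(z)\le A\rho$ on $D$. As $|\langle v,e\rangle|\le1$, this gives (5.10).

We have $2Aw\le\kappa\le C\max(w,1/n)\le Ch$. Hence $0\le\beta\le1$, and all weighted offsets satisfy $\|z\|\le Ch$. For large $n$ they correspond to grid points. Each offset receives at most one unit weight and two counterweights.

If $\|u\|<1$, there are no counterweights and $\ell=\langle v,\cdot\rangle$. Then (5.11) and (5.12) are immediate.

Suppose that $\|u\|=1$, so that $\langle u,e\rangle=1$. The counterweights are chosen so that $\langle u,z\rangle+\beta(z)\langle u,z'\rangle=0$. By B3 and (2.4),
$$|a(z)\langle u,z\rangle+\beta(z)a(z')\langle u,z'\rangle|=|\langle u,z\rangle|\,|a(z)-a(z')|\le ALw\kappa^\alpha\le C\delta .$$
Summation over $D$ gives (5.11). Since $\ell(e)=0$, we have $\ell(z')=\ell(z)\ge\rho$. Now (5.12) follows from (5.11) and the identity $\langle v,z\rangle=\ell(z)+\langle v,e\rangle\langle u,z\rangle$. □

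We also use a standard maximal inequality. Let $E\subset\mathbb R^d$ be finite, and let $\chi(z)$, $z\in E$, be independent centred variables bounded by 1. Put
$$Z(E)=\sup_\Pi\Big|\sum_{z\in\Pi\cap E}\chi(z)\Big|,$$
where $\Pi$ runs through the intersections of at most $2d+3$ open or closed half-spaces. Then

$$\mathbb P\{Z(E)\ge y\}\le C\exp(-cy^2/|E|),\qquad y>0. \tag{5.13}$$

Indeed, these sets form a Vapnik–Chervonenkis class, so symmetrization and Dudley's entropy bound give $\mathbb EZ(E)\le C|E|^{1/2}$. The bounded differences inequality then gives (5.13). See Chapters 2–4 of Devroye and Lugosi (2001).

PROOF OF PROPOSITION 3. In part (i) we have $\delta=\delta_n$, and in part (ii) $\delta=\max(\delta_n,n^{-\gamma})$. It suffices to show that the mean square error is $O(\delta^2)$.

Put $g=\nabla T(x)$ and $\lambda=\max(\|g\|,\delta/w)\le L$. Let $u_0$ be obtained by rounding each coordinate of $g/\lambda$ to the nearest multiple of $1/n$. Then

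$$\|g-\lambda u_0\|\le Lh,\qquad\text{and}\qquad\lambda=\delta/w\ \text{ if }\|u_0\|<1. \tag{5.14}$$

Write $q=|Q_{u_0}|$. Since $w\ge w_n$, Lemma 8(ii) gives $q\ge c\delta^{-2}$. From (2.7),

$$\min_v\operatorname{med}(W^{u_0,v})\le\widetilde T_w(x)\le\max_u\operatorname{med}(W^{u,-u_0}). \tag{5.15}$$

We bound the left side from below. Fix $s>0$ and put $t=T(x)-s$.

*The expectation of $H$.* Let $W$ be any of the weight systems on the left of (5.15). In its construction, $u_0$ has either the label $u$ or the label $v$. Put $r=0$ in the first case and $r=\rho$ in the second, and call $m=\lceil1+r/w\rceil$ the *order* of $W$. By Lemma 9, $|W|\ge q$, and

$$\|z\|\le Ah,\qquad|\langle u_0,z\rangle|\le Amw\qquad\text{for }z\in D. \tag{5.16}$$

By (5.11), (5.12) and the second part of (5.14),
$$\sum W_ja_j\langle\lambda u_0,z_j\rangle\ge(\lambda r/L-C\delta)|W| .$$
Replacing $\lambda u_0$ by $g$ changes the left side by $O(h^2|W|)=O(\delta|W|)$. Also $\lambda r\ge\delta r/w\ge(m-2)\delta$. Hence (5.1) gives constants $C_1$ and $s_0$ such that

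$$\mathbb EH(W,t)\ge cq(s+m\delta)\qquad\text{for }C_1\delta\le s\le s_0. \tag{5.17}$$

*The fluctuation of $H$.* Let $\chi(z_j)=\mathbf 1(Y_j>t)-\mathbb P(Y_j>t)$. Let $E_m$ consist of the offsets satisfying the inequalities in (5.16), together with their translates by $\pm\kappa e_i$, $1\le i\le d$. By Lemma 8(i), $|E_m|\le Cmq$.

For $0<b<1$, put
$$D_b^\pm=\{z\in D:\ \pm\langle u,z\rangle>\kappa b/(1+b)\}\mp\kappa e,$$
where $u$ and $e$ are those used in the construction of $W$. Since $\beta(z)>b$ exactly when $|\langle u,z\rangle|>\kappa b/(1+b)$,
$$H(W,t)-\mathbb EH(W,t)=\sum_{z\in D}\chi(z)+\int_0^1\Big\{\sum_{z\in D_b^+}\chi(z)+\sum_{z\in D_b^-}\chi(z)\Big\}\,db .$$
The integral is omitted when there are no counterweights. If $W$ has order $m$, each of $D$, $D_b^+$ and $D_b^-$ is the intersection of $E_m$ with at most $2d+3$ half-spaces. Consequently, for all $W$ of order $m$ simultaneously,

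$$|H(W,t)-\mathbb EH(W,t)|\le3Z(E_m). \tag{5.18}$$

*Conclusion.* Suppose that the left side of (5.15) is at most $t$. By (2.3), $H(W,t)<0$ for one of the weight systems. By (5.17) and (5.18), $Z(E_m)\ge cq(s+m\delta)$ for some $m\ge1$. Using (5.13) and $q\ge c\delta^{-2}$, we obtain for $C_1\delta\le s\le s_0$
$$\mathbb P\{\widetilde T_w(x)\le T(x)-s\}\le C\sum_{m\ge1}\exp\Big\{-\frac{cq(s+m\delta)^2}m\Big\}\le C\sum_{m\ge1}e^{-c(s/\delta+m)}\le Ce^{-cs/\delta}.$$

The right side of (5.15) is treated in the same way, with $-u_0$, $-g$ and $-H\{W,T(x)+s\}$ in place of $u_0$, $g$ and $H(W,t)$. This gives the same bound for $\mathbb P\{\widetilde T_w(x)>T(x)+s\}$. For $s<C_1\delta$, both bounds hold after enlarging $C$. All weights are at most 3 and $|W|\ge c\delta^{-2}\to\infty$, so Lemma 7 completes the proof. □

PROOF OF THEOREM 4. Apply Proposition 2, with $\mu$ uniform on the grid points in $I$ and then with $\mu$ equal to Lebesgue measure on $I$. Together with Proposition 3 and the inclusion $\mathscr N_\alpha\subset\mathscr P_\alpha$, this gives
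$$R_n^{\rm grid}\asymp\delta_n^2,\qquad R_n\asymp\delta_n^2+n^{-2\gamma},$$
and likewise for the suprema. By (2.4), $\delta_n\ge n^{-\gamma}$ if and only if $w_n\ge1/n$, that is, if and only if $d\le d_\alpha$. The result follows from (2.6) and $N\asymp n^d$. □

PROOF OF COROLLARY 5. With the weights (5.2), the mean $\sum W_jY_j$ has bias $O\{(k/n)^2\}$ and variance at most $4k^{-d}$. Take $k\asymp n^{4/(d+4)}$. The case $\alpha=1$ is Theorem 4(i).

Let $\alpha<1$. If $d\le d_\alpha$, then $d+3+2/\gamma>d+4$. If $d\ge d_\alpha$, then $(1-\alpha)d>4\alpha$, which is equivalent to $(d+\alpha)/(d+5)<d/(d+4)$. In both cases (2.6) shows that $\delta_n^2$ exceeds $N^{-4/(d+4)}$ by a power of $N$. □

PROOF OF PROPOSITION 6. Take $w=w_n$, and let $u$, $\nu$ and $\Psi$ be as in the first part of the proof of Proposition 2. For an offset $z$, put
$$y=\langle u,z\rangle/w,\qquad K(z)=\eta\Big\{\delta-\sum_i(z^{(i)})^2\Big\},$$
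and define
$$T_\pm(x+z)=wy\pm K(z),\qquad\sigma_\pm(x+z)=1\pm w^{-1}\max\{K(z),0\}\Psi(y).$$
The function $\sigma_\pm-1$ is bounded by $\nu$ and has Lipschitz constant at most $C\nu/w$. As in (5.5), both models lie in $\mathscr N_\alpha$ for small $\eta$.

Let $P^*$ be the law of independent bits with success probabilities $\Phi(\langle u,z_j\rangle)$. Where $K\ge0$,

$$\left|\frac{T_\pm}{\sigma_\pm}-wy\right|=\frac K{(1+y^2)\sigma_\pm}\le\frac{C\eta\delta}{1+y^2}. \tag{5.19}$$

As in (5.9), the bits at level 0 in this ball have a joint law within total variation distance $C\eta$ of their law under $P^*$.

Where $K<0$, we have $\sigma_\pm=1$ and $T_+<wy<T_-$. The bits there are stochastically smaller under the plus model than under $P^*$, and stochastically larger under the minus model. By (2.2), the event $\{S(x)>0\}$ is increasing in the bits. Therefore
$$\mathbb P_+\{S(x)>0\}-C\eta\le P^*\{S(x)>0\}\le\mathbb P_-\{S(x)>0\}+C\eta .$$
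For small $\eta$, it follows that $\mathbb P_+\{S(x)\le0\}+\mathbb P_-\{S(x)>0\}\ge\frac12$. Since $T_\pm(x)=\pm\eta\delta$, one of the two mean square errors is at least $\eta^2\delta^2/4$.

If $\alpha=1$, then $w=h$, and $|y|\le d$ wherever $K\ge0$. The final bound in (5.19) then holds with $\sigma_\pm\equiv1$, and the rest of the argument is unchanged. □
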